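# The centroid rule is the first step of an exact minimax staircase for heavily corrupted low-rank Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide networks trained on heavily corrupted inputs were recently argued to act on clean test data as centroid classifiers. Here we ask how much better any learner could do. We consider two Gaussian classes that share a covariance of rank $r$ and condition number at most $\kappa$. They are learned from $N$ examples in $d$ dimensions under additive Gaussian noise, in the limit $1\ll r\ll N,d$. As the surviving signal grows, the minimax error on a single clean test input descends an infinite staircase. Inside step $k$ it converges to $\Phi(-\Delta_0\tanh k\omega)$, where $\Phi(-\Delta_0)$ is the largest clean Bayes error in the family and $\cosh\omega=(\kappa+1)/(\kappa-1)$. This is the worst-case error of $k$ conjugate-gradient iterations on the clean population. A one-pass linear rule attains it, and no learner of any size does better. Step 1 is the centroid rule. We locate every edge of the staircase up to a constant factor: for $N\asymp d$, step $k$ begins at signal fraction $(r/d)^{k/(2k-1)}$. Up to logarithmic factors in the edges, the same staircase governs replacement noise on a low-contrast binarized version of the data.

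## I. Introduction

A learner is often trained on worse data than it later has to classify. Under attribute noise the labels are right but the inputs are degraded. The useful information is then spread thinly over many examples and features, and it is not obvious which properties of the clean data can still be exploited.

Much of the theory concerns particular training procedures. Weak input noise acts as a regularizer [2]. It can be averaged out of some losses [3] or corrected for in the gradients [4]. At the opposite extreme, Tahmassebpur, Bhuiyan, Kim and Lesser [1] studied wide networks trained on inputs that keep only a small fraction $\epsilon$ of their signal. Expanding around pure noise, they found that a clean test input is assigned to the class whose mean, or centroid, overlaps it most, with a signal-to-noise ratio proportional to $\epsilon^2dN$. They also suggested that higher orders in $\epsilon$ might lead toward the clean-data classifier. Is the centroid rule a shortcoming of these networks, or is it all that the data allow? If more is possible, how much signal does each improvement cost?

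In this paper we answer both questions for two Gaussian classes on an unknown $r$-dimensional subspace, with a shared covariance of condition number at most $\kappa$, additive Gaussian noise, and $1\ll r\ll N,d$. The parameters fall into steps $k=0,1,2,\dots$. Inside step $k$, the best worst-case error of any learner tends to

$$
\Phi(-\Delta_0\tanh k\omega),\qquad \cosh\omega=\frac{\kappa+1}{\kappa-1}. \tag{1}
$$

Here $\Phi$ is the standard normal distribution function and $\Delta_0$ is the smallest class separation allowed. Step 0 is random guessing. Step 1 is the centroid rule, so in that window no architecture, loss or amount of computation improves on the rule of Ref. [1]. Each later step is worth exactly one more conjugate-gradient iteration toward Fisher's linear discriminant. The lower bound applies even to learners that see the test input before fitting.

The closest earlier work is by Kong and Valiant [5,6]. They estimate covariance spectra, and the error of the best linear predictor, from too few examples to learn a predictor. Their estimators multiply independent examples and use polynomial approximation, with thresholds of the form $d^{1-1/k}$, and they prove lower bounds by moment matching. Our learner adapts their estimator, and our lower bound also matches moments. What we add is that a cleaner test input turns such a hierarchy into one for prediction itself, and that the optimal error on each level can be found exactly.

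Bing and Wegkamp [7] obtain minimax rates for discriminant analysis in factor models with equally noisy training and test inputs. Ranade and Sahai [8] show, in a single-spike model, that one-pass gradient descent succeeds near the spectral detection scale of Ref. [9], well before interpolation does. All of our finite steps lie below that scale. The value of Eq. (1) at $k=1$ is the Kantorovich bound that Bickel and Levina derived for one particular rule [10]. The Chebyshev analysis of Krylov methods is classical [11,12].

Section II defines the model and states the results. Section III constructs the optimal rule, derives Eq. (1), and explains the symmetry behind the lower bound. Section IV discusses the scope of the results. The lower bound is proved in Appendix A, and replacement noise is treated in Appendix B.

## II. Feature corruption model and main results

### A. Corruption model and setup

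The label $y=\pm1$ is uniform, and the clean input is

$$
x=\sqrt{d/r}\;u,\qquad u\mid y\sim\mathcal N(y\mu,\Sigma). \tag{2}
$$

The $d\times d$ matrix $\Sigma$ has rank $r$, its nonzero eigenvalues lie in $[1,\kappa]$ for a fixed $\kappa>1$, and $\mu$ lies in its range. We call such a pair $(\mu,\Sigma)$ a *task*. Its *separation* is $\Delta=(\mu^{\mathsf T}\Sigma^{+}\mu)^{1/2}$, where $\Sigma^+$ is the pseudoinverse, and its clean Bayes error is $\Phi(-\Delta)$. For bounded $\Delta$, the prefactor in Eq. (2) makes $|x|^2$ of order $d$, as in Ref. [1].

The $N$ independent training inputs are corrupted by additive noise,

$$
\tilde x_\chi=\epsilon x_\chi+p\,\xi_\chi,\qquad \epsilon=1-p,\qquad \tfrac12\le p<1. \tag{3}
$$

The entries of $\xi_\chi$ are independent standard Gaussians unless stated otherwise. The test input is corrupted in the same way at a level $p_*\in[0,p]$, with $\epsilon_*=1-p_*$. Our main interest is the clean case $p_*=0$.

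A *learner* is any map, possibly randomized, from the labeled training set and one test input to a label. It may know every parameter except $\mu$ and $\Sigma$. Its error is the probability that this label is wrong.

The signal strengths per latent direction in training and testing are

$$
\lambda=\frac{\epsilon^2d}{p^2r},\qquad \lambda_*=\frac{\epsilon_*^2d}{r}.
$$

The results depend on two combinations of them,

$$
\rho^2=\frac{N\lambda^2}{d},\qquad \frac1S=\frac rN+\frac{d}{N\lambda\lambda_*}+\frac1{\lambda_*}. \tag{4}
$$

The value $\rho\asymp1$ is the spectral detection scale [9]. For a clean test input, the reciprocal of the middle term of $1/S$ is of order $\epsilon^2dN/r^2$. This is the signal-to-noise ratio of Ref. [1], since centroid overlaps in our model are of order $1/r$.

All limits are taken along sequences with $d\to\infty$ and

$$
r\to\infty,\qquad N/r\to\infty,\qquad \lambda_*\to\infty. \tag{5}
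$$

For $p_*=0$ this says $1\ll r\ll N,d$. The integer $k$ is fixed, and constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ do not vary along the sequence. We use the conditions

$$
(\mathrm L_k):\ \ S\rho^{2k}\to0,\qquad\qquad (\mathrm U_k):\ \ S\min(1,\rho^2)^{k-1}\to\infty .
$$

A sequence lies *on step* $k\ge1$ if both hold, and on step 0 if $(\mathrm L_0)$ holds.

### B. Optimal robustness to training-set corruption

The *profile* of a task is the measure $\nu$ that puts mass $(\mu\cdot e)^2/\sigma$ at $\sigma$ for each vector $e$ of an orthonormal eigenbasis of $\Sigma$ with eigenvalue $\sigma>0$. Its total mass is $\Delta^2$. Define

$$
D_k(\nu)^2=\Delta^2-\min_{\deg\pi\le k,\ \pi(0)=1}\int\pi(\sigma)^2\,d\nu(\sigma). \tag{6}
$$

To interpret this, take $w=\gamma(\Sigma)\mu$ with $\gamma$ a polynomial of degree less than $k$. Put $\pi(\sigma)=1-\sigma\gamma(\sigma)$ and $h=(\Sigma^+)^{1/2}\mu$. The rule $\operatorname{sign}(w\cdot x)$ has clean error

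$$
\Phi\!\left(-\frac{w\cdot\mu}{\sqrt{w^{\mathsf T}\Sigma w}}\right)=\Phi\big(-\Delta\cos\angle(h,\;h-\pi(\Sigma)h)\big). \tag{7}
$$

By orthogonal projection, the smallest value of Eq. (7) is $\Phi(-D_k)$. It is attained by the $k$th conjugate-gradient iterate for $\Sigma w=\mu$. The first iterate gives the centroid rule $\operatorname{sign}(\mu\cdot x)$, and $D_k$ increases strictly until it reaches $\Delta$.

Our main result says that no learner gets further than this.

**Theorem 1 (lower bound).** *Assume Eq. (5), Gaussian noise, and $(\mathrm L_k)$ for some $k\ge0$. Let $\nu$ be any nonzero, finitely supported measure on $(1,\kappa)$. For every sequence of learners there are tasks whose profiles converge weakly to $\nu$ and on which the error is at least $\Phi(-D_k(\nu))-o(1)$.*

The learner may be designed for $\nu$, so the obstruction does not come from one unfavorable spectrum. The bound is attained, even with non-Gaussian noise.

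**Theorem 2 (matching rule).** *Assume Eq. (5) and $(\mathrm U_k)$ for some $k\ge1$. Let the noise entries be i.i.d. with mean zero, variance one and bounded fourth moment. For each fixed polynomial $\gamma$ of degree less than $k$, one pass over the training set and $O(Nd)$ operations produce a vector $\hat w$ with*

$$
\mathbb E\Big[\big(\hat w\cdot\tilde x_*/\sqrt{\lambda_*}-u_*\cdot\gamma(\Sigma)\mu\big)^2\Big]\to0,
$$

*uniformly over tasks with bounded separation.*

Taking the worst profile gives Eq. (1).

**Theorem 3 (minimax staircase).** *Assume Eq. (5) and Gaussian noise, and fix $\Delta_0>0$. On step $k$, the minimax error over tasks with $\Delta_0\le\Delta\le2\Delta_0$ converges to $\Phi(-\Delta_0\tanh k\omega)$. If $(\mathrm U_k)$ holds for every $k$, it converges to $\Phi(-\Delta_0)$.*

Since $(\mathrm L_k)$ and $(\mathrm U_{k+1})$ test the same quantity when $\rho\le1$, the edges are determined up to constant factors.

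For example, take a clean test input and $N\asymp d$, and put $\epsilon_0=r/d$. For $\epsilon^2\lesssim\epsilon_0$ we have $\rho\asymp\epsilon^2/\epsilon_0$ and $S\asymp\epsilon^2/\epsilon_0^2$. Step $k\ge1$ therefore begins at $\epsilon\asymp\epsilon_0^{k/(2k-1)}$. The table evaluates Eq. (1) for $\Delta_0=3$ and $\kappa=100$.

| Step | Signal fraction | Limiting minimax error |
|---|---|---|
| 0 | $\epsilon\ll\epsilon_0$ | 50% |
| 1 (centroid rule) | $\epsilon_0\ll\epsilon\ll\epsilon_0^{2/3}$ | 27.6% |
| 2 | $\epsilon_0^{2/3}\ll\epsilon\ll\epsilon_0^{3/5}$ | 12.6% |
| 3 | $\epsilon_0^{3/5}\ll\epsilon\ll\epsilon_0^{4/7}$ | 5.3% |
| 4 | $\epsilon_0^{4/7}\ll\epsilon\ll\epsilon_0^{5/9}$ | 2.3% |
| Bayes error | $\epsilon\gtrsim\epsilon_0^{1/2}$ | 0.13% |

### C. Simultaneous training-set and testing-set corruption

The theorems cover every $p_*\le p$ that satisfies Eq. (5). Test noise leaves $\rho$ and the values in Eq. (1) unchanged. It only lowers $S$, and so moves the problem to an earlier step.

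At $p_*=p$ we have $S\asymp\min(N/r,\rho^2,\lambda)$. The minimax error then tends to $1/2$ if $\rho\to0$ and to the Bayes error if $\rho\to\infty$. The intermediate steps exist only because the test input is cleaner than the training inputs.

## III. Analytical treatment

### A. Derivation of the optimal rule

We prove Theorem 2 with a sample-splitting version of the product estimators of Refs. [5,6]. Rescale the data as

$$
v_\chi=\frac{y_\chi\tilde x_\chi}{\epsilon\sqrt{d/r}},\qquad v_*=\frac{\tilde x_*}{\sqrt{\lambda_*}}=u_*+\frac{p_*\xi_*}{\sqrt{\lambda_*}} .
$$

The $v_\chi$ are i.i.d. with mean $\mu$ and covariance $\Gamma=\Sigma+I/\lambda$. The moment assumption gives $\mathbb E(a\cdot(v_\chi-\mu))^4\lesssim(a^{\mathsf T}\Gamma a)^2$ for every vector $a$.

Form $k$ batches of $2\lfloor N/2k\rfloor$ examples, numbered $0,\dots,k-1$. Let $w_0$ be the mean of batch 0. In batch $\ell\ge1$, pair up the examples, average $\frac12(v-v')(v-v')^{\mathsf T}$ over the pairs, and subtract $I/\lambda$. This gives an unbiased estimate $\hat\Sigma_\ell$ of $\Sigma$. For $\gamma(\sigma)=\sum_{\ell<k}\gamma_\ell\sigma^\ell$, set

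$$
w_\ell=\hat\Sigma_\ell w_{\ell-1},\qquad \hat w=\sum_{\ell<k}\gamma_\ell w_\ell . \tag{8}
$$

Each matrix-vector product costs $O(Nd)$ operations, and independence of the batches gives $\mathbb Ew_\ell=\Sigma^\ell\mu$.

For fixed vectors $a$ and $w$, the Cauchy–Schwarz inequality gives $\operatorname{Var}(a^{\mathsf T}\hat\Sigma_\ell w)\lesssim(a^{\mathsf T}\Gamma a)(w^{\mathsf T}\Gamma w)/N$. Conditioning on $w_{\ell-1}$, we obtain

$$
\operatorname{Cov}w_\ell\preceq\Sigma\,(\operatorname{Cov}w_{\ell-1})\,\Sigma+O(1/N)\,\mathbb E[w_{\ell-1}^{\mathsf T}\Gamma w_{\ell-1}]\,\Gamma .
$$

Let $t_\ell$ be the least number with $\operatorname{Cov}w_\ell\preceq t_\ell\Gamma$, so that $t_0\lesssim1/N$. We have $\Sigma\Gamma\Sigma\preceq\kappa^2\Gamma$ and

$$
\mathbb E[w_{\ell-1}^{\mathsf T}\Gamma w_{\ell-1}]\lesssim1+1/\lambda+t_{\ell-1}\operatorname{tr}\Gamma^2,\qquad \operatorname{tr}\Gamma^2\lesssim r+d/\lambda^2 .
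$$

With $\tau=1+\rho^{-2}$, this yields $t_\ell\lesssim\tau t_{\ell-1}+(1+1/\lambda)/N$. By induction,

$$
t_\ell\lesssim\frac{\tau^\ell}{N}+\frac{\tau^{\ell-1}}{N\lambda}.
$$

The test input satisfies $\mathbb Ev_*v_*^{\mathsf T}\preceq\Sigma+\mu\mu^{\mathsf T}+I/\lambda_*$. Since $1\lesssim\lambda_*\le d/r$, it follows that $\operatorname{tr}(\Gamma\,\mathbb Ev_*v_*^{\mathsf T})\lesssim r+d/(\lambda\lambda_*)$. Hence

$$
\mathbb E(w_\ell\cdot v_*-\Sigma^\ell\mu\cdot u_*)^2\lesssim t_\ell\Big(r+\frac d{\lambda\lambda_*}\Big)+\frac1{\lambda_*}\lesssim\frac{\tau^\ell}{S}. \tag{9}
$$

The last step uses $r/(N\lambda)\le d/(N\lambda\lambda_*)$ and $d/(N\lambda^2)\le\tau$. Under $(\mathrm U_k)$ the right side vanishes for every $\ell<k$, which proves Theorem 2. ∎

Given the label, the ideal score $u_*\cdot\gamma(\Sigma)\mu$ is Gaussian. Whenever its variance is bounded below, the error of $\operatorname{sign}(\hat w\cdot\tilde x_*)$ therefore equals Eq. (7) up to $o(1)$. For the polynomial that is optimal for $\nu$, this variance tends to $D_k(\nu)^2>0$ as the profile tends to $\nu$. Thus Theorem 1 is tight on step $k\ge1$. On step 0 a coin flip attains it.

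### B. The hardest tasks

We now deduce Theorem 3. For $k=0$ it follows from $D_0=0$, so let $k\ge1$. With $T_k$ the Chebyshev polynomial, put

$$
\pi_k(\sigma)=\frac1{\cosh k\omega}\,T_k\!\left(\frac{\kappa+1-2\sigma}{\kappa-1}\right).
$$

Then $\pi_k(0)=1$ and $|\pi_k|\le1/\cosh k\omega$ on $[1,\kappa]$. For every task, $h-\pi_k(\Sigma)h$ lies within distance $|h|/\cosh k\omega$ of $h$. Its length is therefore bounded below, and the cosine in Eq. (7) is at least $\tanh k\omega$. Theorem 2 with $\gamma=(1-\pi_k)/\sigma$ gives the upper bound.

For the lower bound, let $\sigma_0<\dots<\sigma_k$ be the points of $[1,\kappa]$ where $|\pi_k|=1/\cosh k\omega$. The divided-difference weights $q_i=\prod_{j\ne i}(\sigma_i-\sigma_j)^{-1}$ annihilate polynomials of degree less than $k$. They alternate in sign, as do the values $\pi_k(\sigma_i)$.

Give $\sigma_i$ mass proportional to $|q_i|/\sigma_i$. Then, for $1\le\ell\le k$,

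$$
\int\pi_k(\sigma)\sigma^\ell\,d\nu\ \propto\ \sum_iq_i\sigma_i^{\ell-1}=0 .
$$

So $\pi_k$ is the minimizer in Eq. (6), and $D_k(\nu)=\Delta\tanh k\omega$. Carry out this construction on $[1+s,\kappa-s]$ with $\Delta=\Delta_0+s$, apply Theorem 1, and let $s\downarrow0$. This proves the first claim.

The second claim follows by letting $k\to\infty$ in the upper bound, since no learner beats the Bayes error. ∎

### C. Reflection symmetry and the lower bound

We outline the idea of Theorem 1 here and prove it in Appendix A.

The test label is encoded in the overlaps $u_*\cdot\Sigma^\ell\mu$. We construct a reflection of the latent variables that keeps the overlaps with $\ell<k$ and reverses the remaining label information. We then show that the data almost never reveal whether it has been applied.

Comparing both situations with pure noise does not work, because on the later steps the data are far from pure noise. Instead we choose a prior on the hidden subspace that cancels the determinants in the likelihood, in the spirit of quiet planting [13,14]. The posterior of the subspace is then Gaussian, apart from a constraint that it violates with vanishing probability.

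The variance of this Gaussian is an explicit rational function of the latent eigenvalue $\sigma$. The reflection is invisible to the first $k$ Taylor terms of that function. The remainder contributes a divergence $O(S\rho^{2k})$, which is the same quantity that controls Eq. (9).

## IV. Discussion and outlook

In this model, the centroid rule has a definite range of optimality. On step 1, no learner improves on it uniformly over the tasks near any given finitely supported profile. From step 2 onward a simple linear rule does strictly better, unless the profile is a single atom. For $N\asymp d$ and a clean test input, the centroid rule starts to work at $\epsilon\asymp r/d$ and stops being optimal at $(r/d)^{2/3}$. The Bayes error stays out of reach at $\epsilon=(r/d)^{1/2+s}$ for every fixed $s>0$.

The staircase also gives one precise form of the route to the clean classifier suggested in Ref. [1]. Its stages are conjugate-gradient iterations, and each costs a factor $\rho^2$ in signal-to-noise ratio.

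The results are asymptotic and concern two Gaussian classes with a shared, well-conditioned covariance. We have not computed the crossover at an edge, where $S\rho^{2k}\asymp1$. The learner sees one test input at a time; a batch of $r$ clean inputs would reveal the hidden subspace. Finally, Theorem 1 limits every network, but we have not determined which steps a network reaches under standard training.

## Appendix A: Proof of the lower bound

### 1. Setup

We use two standard facts [15].

- **(F1)** For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$.
- **(F2)** For independent centered Gaussians with variances $s_j$, the sum of their squares deviates from its mean by $O\big((t\sum_js_j^2)^{1/2}+t\max_js_j\big)$, with probability at least $1-2e^{-t}$.

Since $\lambda\le4\lambda_*$, Eqs. (4) and (5) give $1/S\le o(1)+4/\rho^2$. Condition $(\mathrm L_k)$ therefore forces $\rho\to0$. Put

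$$
n=N-1,\qquad\zeta=(1+\lambda)\sqrt{r/d},\qquad\delta=\sqrt{\rho+\zeta}.
$$

Then $\zeta^2\lesssim r/d+\rho^2r/N\to0$, and so $\delta\to0$.

**The prior.** Let $\nu$ have mass $h_i^2$ at $\sigma_i$, with $h_i>0$. In this appendix $h=(h_i)$ and $\Delta=|h|$. Split $\mathbb R^r$ into blocks of sizes $m_i$ with $m_i/r\to h_i^2/\Delta^2$, and let $\Sigma_0$ equal $\sigma_iI$ on block $i$. Define

$$
\mathcal V=\Big\{V\in\mathbb R^{d\times r}:\|V^{\mathsf T}V-I\|\le\frac\delta{1+\lambda}\Big\},\qquad \Sigma_V^{-1}=\Sigma_0^{-1}+\lambda(I-V^{\mathsf T}V).
$$

On $\mathcal V$ we have $\|\Sigma_V-\Sigma_0\|=O(\delta)$. Draw $V$ with density proportional to

$$
\mathbf 1_{\mathcal V}(V)\,(\det\Sigma_V)^{(n+2)/2}\exp\!\Big[-\tfrac12\operatorname{tr}V(dI+n\lambda\Sigma_0)V^{\mathsf T}\Big]. \tag{A1}
$$

Then draw $\mu_0\sim\mathcal N(0,\Delta^2\Sigma_V/r)$, and take $\mu=V\mu_0$ and $\Sigma=V\Sigma_VV^{\mathsf T}$.

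The nonzero eigenvalues of $\Sigma$ are within $o(1)$ of the $\sigma_i$, so $(\mu,\Sigma)$ is a task for large $d$. The $\ell$th moment of its profile is $\mu_0^{\mathsf T}\Sigma_0^{\ell-1}\mu_0+o(|\mu_0|^2)$, which tends in probability to $\sum_ih_i^2\sigma_i^\ell$. The profile thus converges to $\nu$ in probability. It is enough to bound the error averaged over this prior, since we can then discard the atypical tasks and select the worst remaining one.

**The observations.** Given the task, the vectors $y_\chi\tilde x_\chi/p$ are i.i.d. $\mathcal N(\sqrt\lambda\mu,I+\lambda\Sigma)$. They are independent of the training labels, which can therefore be absorbed into the learner's randomness. An orthogonal transformation of the sample index turns these vectors into their mean and an independent $n\times d$ matrix $Z$ with i.i.d. rows $\mathcal N(0,I+\lambda\Sigma)$.

The mean equals $\sqrt\lambda\,V(\mu_0+g_0/\sqrt N)+\xi/\sqrt N$, where $g_0\sim\mathcal N(0,\Sigma_V)$ and $\xi$ is standard Gaussian. Write

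$$
\theta^2=\frac{\Delta^2}r+\frac1N=(1+o(1))\frac{\Delta^2}r,\qquad g_1=\frac{\mu_0+g_0/\sqrt N}{\theta}.
$$

Given $V$, the vector $g_1$ has law $\mathcal N(0,\Sigma_V)$. The test input has $u_*=Vg_2$ with $g_2\sim\mathcal N(y_*\mu_0,\Sigma_V)$.

Let $G=(g_1,g_2)\in\mathbb R^{r\times2}$. After rescaling, the learner sees $Z$ and a $d\times2$ matrix

$$
Y=VG+\text{noise}.
$$

The noise has independent rows $\mathcal N(0,\Omega)$, with $\Omega=\operatorname{diag}\big(1/(N\lambda\theta^2),\,p_*^2/\lambda_*\big)$.

Let $P$ be the reference law in which $g_2\sim\mathcal N(0,\Sigma_V)$ instead. We work under $P$ and restore the test label in the last subsection.

**The typical set.** Let $g_{1i}$ and $g_{2i}$ be the blocks of $g_1$ and $g_2$. Define $b_i$ and $\eta_i$ by

$$
b_i=\frac{|g_{1i}|\,|g_{2i}|}{\sqrt{m_i}},\qquad g_{1i}\cdot g_{2i}=b_i\eta_i .
$$

Fix $R>0$; constants below may depend on it. Let $\mathcal T$ be the set of $(Z,G)$ with three properties.

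1. Exactly $\min(n,d)$ eigenvalues of $Z^{\mathsf T}Z$ are nonzero, and they lie within $C_0\sqrt{nd}$ of $n+d$.
2. Each of $|g_{1i}|^2/(m_i\sigma_i)$ and $|g_{2i}|^2/(m_i\sigma_i)$ is within $\delta'$ of 1.
3. $|\eta|\le R$.

Here $C_0$ is a large constant, and $\delta'\to0$ slowly enough that property 2 holds with probability $1-o(1)$, by (F2).

To check property 1, write $Z=\Xi(I+\lambda\Sigma)^{1/2}$ with $\Xi$ standard Gaussian. If $n\le d$, then $ZZ^{\mathsf T}=\Xi\Xi^{\mathsf T}+\lambda\Xi\Sigma\Xi^{\mathsf T}$. By (F1) and $r\le n$, this is $dI+O(\sqrt{nd}+n\lambda)$ in operator norm. If $n>d$, then $\lambda\le\rho$, and (F1) gives $Z^{\mathsf T}Z=nI+O(\sqrt{nd}+n\lambda)$. Since $n\lambda\le\rho\sqrt{nd}$ and $\min(n,d)\le\sqrt{nd}$, property 1 has probability $1-o(1)$.

Finally, given $V$ and $g_1$, the numbers $g_{1i}\cdot g_{2i}/(\sqrt{\sigma_i}|g_{1i}|)$ are jointly Gaussian with mean zero and covariance $I+O(\delta)$. With property 2, this shows that $\eta$ converges in law to a standard Gaussian vector.

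### 2. Useful identities

The prior was chosen so that $\Sigma_V^{-1}+\lambda V^{\mathsf T}V=\Sigma_0^{-1}+\lambda I$ does not depend on $V$. Put $B=\lambda\Sigma_0(I+\lambda\Sigma_0)^{-1}$. The Woodbury and determinant identities give

$$
(I+\lambda\Sigma)^{-1}=I-VBV^{\mathsf T},\qquad \det(I+\lambda\Sigma)=\det\Sigma_V\,\det(\Sigma_0^{-1}+\lambda I).
$$

Each of the $n$ rows of $Z$ and the two columns of $G$ contributes a factor $(\det\Sigma_V)^{-1/2}$ to the likelihood. These factors cancel the determinant in Eq. (A1).

Let $a_1,\dots,a_d$ be the eigenvalues of $Z^{\mathsf T}Z$, and let $V_j\in\mathbb R^r$ be the rows of $V$ in a corresponding orthonormal eigenbasis. The joint density of $(V,Z,G)$ under $P$ is proportional to

$$
\mathbf 1_{\mathcal V}(V)\;e^{-\frac12\operatorname{tr}Z^{\mathsf T}Z-\frac12\operatorname{tr}G^{\mathsf T}(\Sigma_0^{-1}+\lambda I)G}\;\prod_{j=1}^d e^{-\frac12V_j^{\mathsf T}\left[c_j(\Sigma_0)^{-1}-\lambda GG^{\mathsf T}\right]V_j}, \tag{A2}
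$$

where

$$
c_j(\sigma)=\Big(d+n\lambda\sigma-\frac{a_j\lambda\sigma}{1+\lambda\sigma}\Big)^{-1}=\frac{1+\lambda\sigma}{d+(d+n-a_j)\lambda\sigma+n\lambda^2\sigma^2}.
$$

Set $\bar c_j=(1+\lambda)/d$ if $a_j>0$, and $\bar c_j=1/d$ if $a_j=0$. Let $e_j$ be the sup-norm distance on $[1,\kappa]$ from $c_j$ to the polynomials of degree less than $k$. For $k=0$ this means the distance to zero.

**Lemma 1.** *Uniformly on $\mathcal T$ and for $\sigma\in[1,\kappa]$,*

$$
c_j(\sigma)\asymp\bar c_j,\qquad\sum_j\bar c_j^{\,2}\lesssim\frac1d,\qquad\sum_jc_j(\sigma)=1+O\Big(\frac\rho{1+\lambda}\Big), \tag{A3}
$$

$$
\sum_j\frac{e_j^2}{\big(\bar c_j+\frac1{N\lambda}\big)\big(r\bar c_j+\frac1{\lambda_*}\big)}\lesssim S\rho^{2k}. \tag{A4}
$$

*Proof.* If $a_j>0$, property 1 gives

$$
c_j(\sigma)=\frac{1+\lambda\sigma}{d\,(1+\beta_1\rho\sigma+\beta_2\rho^2\sigma^2)},\qquad|\beta_1|\le C_0,\quad|\beta_2|\le1. \tag{A5}
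$$

Zero eigenvalues occur only if $n<d$. For them,

$$
c_j(\sigma)=\frac1{d(1+\rho'\sigma)},\qquad\rho'=\frac{n\lambda}d\le\rho\sqrt{\frac nd}.
$$

These formulas prove the first claim in Eq. (A3). The second follows from $\min(n,d)(1+\lambda)^2\le2d+2n\lambda^2\lesssim d$.

For the third claim, suppose first that $n\ge d$. Then $\lambda\le\rho$, and the sum is $1+O(\rho)$. If $n<d$, the sum is

$$
\Big(1-\frac nd\Big)(1+O(\rho'))+\frac nd(1+\lambda\sigma)(1+O(\rho))=1+O\Big(\rho'+\frac{\rho n}d\Big).
$$

This suffices, because $(1+\lambda)\rho'\le\rho+\rho^2$ and $(1+\lambda)n/d\le1+\rho'$.

We turn to Eq. (A4), first for $k\ge1$. If $a_j>0$, truncating the Taylor series of Eq. (A5) gives $e_j\lesssim(\rho^k+\lambda\rho^{k-1})/d$. Since $\lambda^2=\rho^2d/N$,

$$
\sum_{a_j>0}e_j^2\lesssim\frac{\min(n,d)}{d^2}\Big(1+\frac dN\Big)\rho^{2k}\lesssim\frac{\rho^{2k}}d .
$$

Each corresponding denominator in Eq. (A4) is at least

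$$
\frac{r\bar c_j}{N\lambda}+\frac1{N\lambda\lambda_*}+\frac{\bar c_j}{\lambda_*}\ge\frac1{dS}.
$$

These terms therefore contribute $O(S\rho^{2k})$.

If $a_j=0$, then $e_j\lesssim\rho'^k/d$, so the sum of these $e_j^2$ is $O(\rho^{2k}n/d^2)$. Each denominator is at least $1/((1+\lambda)dS)$. Since $(1+\lambda)n/d\lesssim1$, these terms also contribute $O(S\rho^{2k})$.

For $k=0$, use $e_j\lesssim\bar c_j$ to bound the whole sum by $O(N\lambda\lambda_*/d)$. When $S\to0$, Eq. (5) gives $N\lambda\lambda_*/d=(1+o(1))S$. ∎

### 3. The posterior is nearly Gaussian

On $\mathcal T$, the $2\times2$ matrices $M_j=G^{\mathsf T}c_j(\Sigma_0)G$ satisfy $\lambda\|M_j\|\lesssim\lambda r\bar c_j\le\zeta^2$. The brackets in Eq. (A2) are therefore positive definite, with inverses

$$
Q_j=c_j(\Sigma_0)+\lambda\,c_j(\Sigma_0)G(I-\lambda M_j)^{-1}G^{\mathsf T}c_j(\Sigma_0).
$$

Let $Q$ be the law of a matrix with independent rows $V_j\sim\mathcal N(0,Q_j)$. By Eq. (A2), the law of $V$ given $(Z,G)$ is exactly $Q$ conditioned on $\mathcal V$.

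**Lemma 2.** *$Q(\mathcal V)\to1$ uniformly on $\mathcal T$.*

*Proof.* We have $\|Q_j-c_j(\Sigma_0)\|\lesssim\lambda r\bar c_j^{\,2}$ and $\|Q_j\|\lesssim\bar c_j$. By Eq. (A3),

$$
\|\mathbb E_QV^{\mathsf T}V-I\|=\Big\|\sum_jQ_j-I\Big\|\lesssim\frac\rho{1+\lambda}+\frac{\lambda r}d .
$$

Apply (F2) with $t=4r$ to $|Vf|^2=\sum_j(V_j\cdot f)^2$, for each $f$ in a $1/4$-net of the unit sphere with at most $9^r$ points. With probability at least $1-2e^{-r}$,

$$
\|V^{\mathsf T}V-\mathbb E_QV^{\mathsf T}V\|\lesssim\sqrt{r/d}+r(1+\lambda)/d .
$$

On this event, $(1+\lambda)\|V^{\mathsf T}V-I\|\lesssim\rho+\zeta=o(\delta)$. ∎

Lemma 2 has two consequences, both uniform on $\mathcal T$. First, integrating Eq. (A2) over $V$ shows that the density of $(Z,G)$ is

$$
(1+o(1))\,F\prod_jJ_j^{-1/2},\qquad J_j=\det(I-\lambda M_j)=1+o(1), \tag{A6}
$$

where $F$ depends only on $Z$ and the block norms of $G$.

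Second, the law of $Y$ given $(Z,G)$ is within $o(1)$ in total variation of a law with independent rows $\mathcal N(0,K_j)$, in the same eigenbasis. Here

$$
K_j=G^{\mathsf T}Q_jG+\Omega=M_j(I-\lambda M_j)^{-1}+\Omega. \tag{A7}
$$

### 4. Influence of the reflection on the observations

The pair $(g_{1i},g_{2i})$ is determined by its two norms, the number $\eta_i$, and the orthonormal frame obtained from it by the Gram–Schmidt procedure. In these coordinates Lebesgue measure factorizes. Since $\eta_i/\sqrt{m_i}$ is the cosine of the angle between the two vectors, the factor in $\eta$ is

$$
\prod_i(1-\eta_i^2/m_i)^{(m_i-3)/2}\,d\eta=(1+o(1))\,e^{-|\eta|^2/2}\,d\eta\qquad(|\eta|\le R). \tag{A8}
$$

Let $\mathcal K_b$ be the span of the vectors $(b_i\sigma_i^\ell)_i$ for $0\le\ell<k$. Define $\mathcal R$ to keep the norms, the frames and the component of $\eta$ in $\mathcal K_b$, and to negate the orthogonal component of $\eta$. This is an involution of $\mathcal T$. It preserves $|\eta|$, the measure $d\eta$, and the overlaps $g_1^{\mathsf T}\Sigma_0^\ell g_2=\sum_i\sigma_i^\ell b_i\eta_i$ for $\ell<k$.

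**Lemma 3.** *Under $P$ restricted to $\mathcal T$, the laws of $(Z,G,Y)$ and $(Z,\mathcal RG,Y)$ differ by $o(1)$ in total variation.*

*Proof.* The diagonal entries of $M_j$ are of order $r\bar c_j$ and are unchanged by $\mathcal R$. The off-diagonal entry is $\sum_ic_j(\sigma_i)b_i\eta_i=O(\sqrt r\,\bar c_j)$. Subtracting from $c_j$ a polynomial of degree less than $k$ does not affect the change in this entry. That change is therefore $O(\sqrt r\,e_j)$.

It follows that $J_j$ changes by $O(\lambda^2r\bar c_je_j)$. Since $e_j\lesssim\bar c_j$, these changes sum to $O(\lambda^2r/d)=o(1)$. By Eqs. (A6) and (A8), the reflection changes the density of $(Z,G)$ by a factor $1+o(1)$.

It remains to compare the conditional laws of $Y$. Dropping the index $j$, Eq. (A7) reads

$$
K_{12}=\frac{M_{12}}J,\qquad K_{11}=\frac1\lambda\Big(\frac{1-\lambda M_{22}}J-1\Big)+\Omega_{11},
$$

and likewise for $K_{22}$. Thus $K_{12}$ changes by $O(\sqrt r\,e_j)$, and each diagonal entry changes by $O(\lambda r\bar c_j^{\,2})$.

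From $K\succeq M+\Omega$ we obtain

$$
K_{11}\gtrsim r\Big(\bar c_j+\frac1{N\lambda}\Big),\qquad K_{22}\gtrsim r\bar c_j+\frac1{\lambda_*}.
$$

The second bound uses $r\bar c_j\ge r/d=\epsilon_*^2/\lambda_*$ and $\epsilon_*^2+p_*^2\ge1/2$. Also, $K_{12}^2/(K_{11}K_{22})=O(1/r)$, so $K$ is comparable to its diagonal part.

Let $K_j'$ be the covariance after reflection. Lemma 1 now gives

$$
\sum_j\big\|K_j^{-1/2}(K_j'-K_j)K_j^{-1/2}\big\|_F^2\lesssim\lambda^2\sum_j\bar c_j^{\,2}+S\rho^{2k}\lesssim\frac{\rho^2}N+S\rho^{2k}\to0 .
$$

When this sum is small, it bounds the Kullback–Leibler divergence between the two Gaussian laws up to a constant. Pinsker's inequality completes the proof. ∎

### 5. The error of an arbitrary learner

Relative to $P$, the true law with test label $y$ has density

$$
W_y=\exp\!\big(y\,\mu_0^{\mathsf T}\Sigma_V^{-1}g_2-\tfrac12\mu_0^{\mathsf T}\Sigma_V^{-1}\mu_0\big).
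$$

Under $P$, we have $\mu_0^{\mathsf T}\Sigma_V^{-1}\mu_0\to\Delta^2$ in probability. Moreover $|\mu_0-\theta g_1|=O_P(\sqrt{r/N})$, so $|\Sigma_V^{-1}\mu_0-\theta\Sigma_0^{-1}g_1|\to0$ in probability. Given $(V,\mu_0,g_1)$, the vector $g_2$ is centered Gaussian with bounded covariance. Since $\theta b_i\to h_i\sigma_i$, it follows that

$$
\mu_0^{\mathsf T}\Sigma_V^{-1}g_2=\sum_i\frac{\theta b_i}{\sigma_i}\eta_i+o_P(1)=h\cdot\eta+o_P(1).
$$

The function $e^{yh\cdot\eta}$ is bounded on $\mathcal T$. Hence any learner $\hat y(Z,Y)$ has average error

$$
\frac12\sum_{y=\pm1}\mathbb E_P\big[\mathbf 1_{\hat y\ne y}W_y\big]\ \ge\ \frac{e^{-\Delta^2/2}}2\sum_{y=\pm1}\mathbb E_P\big[\mathbf 1_{\mathcal T}\mathbf 1_{\hat y\ne y}\,e^{yh\cdot\eta}\big]-o(1). \tag{A9}
$$

Let $\mathcal K$ be the span of $(h_i\sigma_i^\ell)_i$ for $1\le\ell\le k$. The spaces $\mathcal K_b$ and $\mathcal K$ are images of one fixed subspace under the diagonal matrices with entries $\theta b_i$ and $h_i\sigma_i>0$. Therefore $\mathcal K_b\to\mathcal K$ uniformly on $\mathcal T$. Decompose $h=h_\parallel+h_\perp$, with $h_\parallel\in\mathcal K$ and $h_\perp$ orthogonal to $\mathcal K$. By Eq. (6), $|h_\parallel|=D_k(\nu)$.

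Lemma 3 lets us replace $e^{yh\cdot\eta}$ in Eq. (A9) by its average with the reflected value, at a cost $o(1)$. That average is $e^{yh_\parallel\cdot\eta}\cosh(h_\perp\cdot\eta)+o(1)$. Whatever the learner outputs, it differs from one of the two values of $y$. The error is therefore at least

$$
\frac{e^{-\Delta^2/2}}2\,\mathbb E_P\big[\mathbf 1_{\mathcal T}\,e^{-|h_\parallel\cdot\eta|}\cosh(h_\perp\cdot\eta)\big]-o(1).
$$

Now let $d\to\infty$ and then $R\to\infty$. For standard Gaussian $\eta$, the exponential and the hyperbolic cosine are independent. Their means are $2e^{D_k^2/2}\Phi(-D_k)$ and $e^{(\Delta^2-D_k^2)/2}$. The bound converges to $\Phi(-D_k(\nu))$, which proves Theorem 1. ∎

## Appendix B: Replacement noise

Put $\Lambda=\log^2(Nd)$, and call a task *delocalized* if $\mathbb Ex_j^2\le\Lambda$ for every pixel $j$. Binarize each clean input by drawing independent pixels $\pm1$ with means $\operatorname{clip}(x_j/\Lambda)$, where $\operatorname{clip}$ truncates to $[-1,1]$. Then replace each pixel by a fair sign, with probability $p$ in training and $p_*$ in testing.

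**Proposition 4.** *Assume Eq. (5), and restrict to delocalized tasks in this binarized model. Theorem 1 holds unchanged. Theorem 2 holds for a rescaled $\hat w$ and with convergence in probability, provided $(\mathrm U_k)$ is strengthened to $S\min(1,\rho^2)^{k-1}/\Lambda^{4k}\to\infty$. Theorem 3 holds with the same strengthening.*

*Proof.* For a delocalized task, Gaussian tails show that all $(N+1)d$ clean pixels satisfy $|x_j|\le\Lambda/2$ with probability $1-o(1)$. On that event, a corrupted binary training pixel has mean $\epsilon x_j/\Lambda$.

*Lower bound.* Under the prior (A1), the range of $V$ is a uniformly random subspace. With probability $1-o(1)$, every diagonal entry of its projector is $O((r+\log d)/d)$ and $|\mu|=O(1)$. The task is then delocalized.

Given a pixel $\tilde x_j$ from the Gaussian model (3), draw a sign with mean $\operatorname{clip}(\tilde x_j/\Lambda)$. If $|x_j|\le\Lambda/2$, its mean given $x$ is $\epsilon x_j/\Lambda+O(e^{-\Lambda^2/8})$. The same holds for the test input with $\epsilon_*$. The whole replacement experiment can thus be simulated from the Gaussian one, up to $o(1)$ in total variation. The bound of Appendix A therefore applies.

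*Upper bound.* Put $\lambda'=p^2\lambda/\Lambda^2$ and $\lambda_*'=\lambda_*/\Lambda^2$. For a corrupted binary training input $\tilde x$,

$$
\frac{\tilde x}{\sqrt{\lambda'}}=u+\frac{\xi}{\sqrt{\lambda'}},\qquad \xi_j=\tilde x_j-\frac{\epsilon x_j}\Lambda .
$$

Whenever $|x_j|>\Lambda$, redefine $\xi_j$ to be a fair sign. This alters the data with probability $o(1)$. Given $x$, the $\xi_j$ are then independent, centered and bounded by 2. Their variances are $1-\lambda'u_j^2\mathbf 1_{|x_j|\le\Lambda}$. Treat the test input in the same way with $\lambda_*'$.

Run Eq. (8) with $\lambda'$ and $\lambda'_*$, and put $\Gamma=\Sigma+I/\lambda'$. The fourth-moment bound of Sec. III A still holds. The one change is that $\mathbb E\hat\Sigma_\ell=\Sigma-H$, where $H$ is diagonal and $\|H\|\le r\Lambda/d\le\Lambda/S\to0$.

Since $\lambda'\|H\|\le1$ and $I\preceq\lambda'\Gamma$,

$$
(\Sigma-H)\Gamma(\Sigma-H)\preceq2\kappa^2\Gamma+2\|H\|^2(\kappa+1/\lambda')I\preceq O(1)\,\Gamma .
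$$

The recursion for $t_\ell$ is therefore unchanged, and $\mathbb Ew_\ell=(\Sigma-H)^\ell\mu=\Sigma^\ell\mu+o(1)$. Passing to $\lambda'$ and $\lambda_*'$ lowers each of $S$ and $\rho^2$ by at most a factor $O(\Lambda^4)$. The bound in Eq. (9) thus vanishes under the strengthened condition. The argument of Sec. III B then gives Theorem 3. ∎
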